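# Trading Horizon for Size in PAC RL for Episodic POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Doroudi and Brunskill (2016) gave a PAC algorithm for episodic POMDPs with reachable states and full-rank transition, observation and reward matrices. Their bound grows as $H^4$ in the episode length $H$. We determine how far this exponent can be lowered while the bound stays polynomial. Every exponent $\eta>0$ is attainable, but the degree in the number $d$ of model parameters must then be $1/(4\eta)$, up to an additive constant. In particular, and unlike in MDPs, no bound is polynomial in the problem size and $\log H$. Our upper and lower bounds identify the minimax number of episodes as $\exp\big((1+o(1))\sqrt{\ln H\,\ln d}\big)$ over a wide range of sizes.

## 1 INTRODUCTION

An agent that learns from repeated interactions, such as dialogues or courses of treatment, usually pays per episode. It therefore matters whether longer episodes force it to use more of them. In a tabular Markov decision process (MDP) with stationary dynamics they essentially do not, once accuracy is measured relative to the largest possible return.

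We study this question for the partially observable MDPs (POMDPs) of Guo, Doroudi and Brunskill (2016). Their assumptions are strong enough that the first four steps of an episode identify the whole model. Their algorithm, EEPORL, estimates the model from those steps and then exploits it. It might seem that no exploration problem remains in this setting.

We show that one does remain, and we measure it. After $N$ short experiments, every parameter is known to within about $N^{-1/2}$, so anything still hidden must be built from transitions that rare. Consider a chain of $k$ such transitions, entered at a rate of about $H^{-1/2}$, which is at the limit of what $H$ noisy observations can detect. The chain affects the return if $H^{-1/2}N^{-k/2}\ge 1/H$, that is, if $N\le H^{1/k}$. There are about $d^k$ chains to try. Balancing $d^k$ against $H^{1/k}$ gives $\exp\sqrt{\ln H\ln d}$.

Our first contribution is a family of POMDPs that turns this calculation into a lower bound. Our second is an algorithm showing that no POMDP in the class is substantially harder. We also show that methods which use only four steps of each episode, as EEPORL does, have optimal horizon exponent exactly 2. All results concern sample complexity, and our algorithm is not computationally efficient.

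## 2 BACKGROUND AND RELATED WORK

Jiang and Agarwal (2018) asked whether the sample complexity of MDPs must grow polynomially with the horizon. Wang et al. (2020) showed that a polylogarithmic dependence suffices, and later work removed it altogether (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026).

For POMDPs, Guo et al. (2016) and Azizzadenesheli et al. (2016) built on the method of moments (Anandkumar et al., 2012). Jin et al. (2020) and Liu et al. (2022) removed the assumptions on reachability and transitions. The best horizon dependence we know of in this line of work is that of Chen et al. (2022), which is $H^2$ times the log covering number of the model class.

The lower bounds of Liu et al. (2022) and Chen et al. (2023) use time-dependent models. The single-step bound of Chen et al. is linear in $H$, but it also requires a revealing constant of order at most $1/H$. These results leave open whether stationary, well-conditioned, reachable POMDPs can be learned with polylogarithmic dependence on $H$.

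We borrow several tools:

- Combination locks are standard in POMDP lower bounds (Krishnamurthy et al., 2016; Chen et al., 2023).
- Likelihood confidence sets and telescoping of operator errors come from Jin et al. (2020), Liu et al. (2022) and Chen et al. (2022).
- Exponential forgetting of beliefs under observability is due to Golowich et al. (2022). We prove the version we need.
- Wang et al. (2024) use realized Hellinger sums and triangular discrimination for horizon-free bounds in MDPs.
- Lemma 4 is a standard type of spectral identifiability statement (see also Zhang et al., 2026). Lemma 7 is a stopped form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021).

There are two new ingredients. One is a lock that stays hidden although all its states are directly reachable. The other is a low-degree approximation of long-run predictions whose error is proportional to the prediction error itself.

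## 3 PROBLEM SETTING

A POMDP has finite sets $S,A,Z$ of states, actions and observations, a finite reward set $R\subset[0,1]$, an initial belief $b$, and a horizon $H\ge4$. At step $t$ the agent takes action $a_t$ and receives $r_t\sim R_{a_t}(\cdot|s_t)$. The state moves to $s_{t+1}\sim T_{a_t}(\cdot|s_t)$, and the agent observes $z_t\sim Z_{a_t}(\cdot|s_{t+1})$. We write $y_t=(r_t,z_t)$. All matrices are column-stochastic, and together they have
$$d=|A||S|(|S|+|Z|+|R|)$$
entries. The agent knows the four sets and $H$, but not the probabilities.

For $n\ge2$, we call a POMDP **$n$-regular** if:

1. It is episodic with time-independent parameters, and $|S|,|A|,|Z|,|R|\le n$.
2. After two uniformly random actions, each state has probability at least $1/n$.
3. For every $a$, the $|S|$-th singular values of $T_a$, $Z_a$ and $R_a$ are at least $1/n$.

These are the three assumptions of Guo et al. in quantitative form.

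A policy maps histories to distributions over actions, and $V^\pi$ is its expected total reward. It is **$\epsilon$-optimal** if $V^\pi\ge V^*-\epsilon H$. An algorithm chooses a policy before each episode. It has **sample complexity** $N$ if, with probability at least $1-\delta$, at most $N$ of these policies fail to be $\epsilon$-optimal. In this normalization, the bound of Guo et al. scales as $H^4/\epsilon^2$.

We write $\mathrm{TV}$ for total variation distance and $h^2(P,Q)=1-\sum\sqrt{PQ}$ for squared Hellinger distance, so that $\mathrm{TV}\le\sqrt2\,h$. The law of an episode under model $\theta$ and policy $\pi$ is $P_\theta^\pi$. Constants in $O(\cdot)$ are absolute.

## 4 ALGORITHM

The algorithm takes $n$, accuracies $\epsilon,\delta\in(0,1/2)$, and an integer $1\le k\le1+\ln H$. Increasing $k$ shifts work from its first phase to its second.

Let $K$ be the least integer that is at least $n\ln(H/(\epsilon\delta))$ and at least a large absolute constant. Set
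$$\zeta=1/\lceil e^{K^2}\rceil,\qquad \beta=K^6,\qquad N_2=\lceil K^3/\epsilon^2\rceil,$$
$$\xi=K^{-C_1}\min\{\epsilon,(N_2H)^{-1/(2k)}\},\qquad N_1=\lceil K^{C_2}/\xi^2\rceil,\qquad I=K^{C_3}d^{k-1}.$$
Here $C_1,C_2,C_3$ are large absolute integers, fixed before the lower limit on $K$. Let $\Theta$ be the set of $2n$-regular models whose probabilities, including those of $b$, are positive multiples of $\zeta$. Then $\ln|\Theta|=O(K^5)$.

### 4.1 Phase 1

For $N_1$ episodes, act uniformly at random and record the first four steps. Let $\Theta_1$ be the set of models in $\Theta$ whose log-likelihood on these records is within $\beta$ of the maximum.

### 4.2 Phase 2

Repeat the following for rounds $i=1,\dots,I$.

1. Let $\mathcal C_i$ be the set of models in $\Theta_1$ whose log-likelihood on all Phase 2 data is within $\beta$ of the maximum over $\Theta_1$.
2. Look for $\theta,\theta'\in\mathcal C_i$ and a deterministic policy $\pi_i$ with $\mathrm{TV}(P_\theta^{\pi_i},P_{\theta'}^{\pi_i})>\epsilon/3$. If there are none, end the phase.
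3. Run $\pi_i$ for $N_2$ full episodes.

### 4.3 Phase 3

Choose any model in the last set $\mathcal C_i$, and follow its optimal policy in all remaining episodes.

## 5 THEORY

### 5.1 PAC Theorems

We begin with the lower bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer, $|A|\ge2$, $|S|\ge8k+2$, and $n\ge\max\{|A|,C|S|^3\ln H\}$. For every algorithm there is an $n$-regular POMDP with $|Z|=|R|=|S|$ on which, with probability at least $1/2$, none of the first*
$$N=\left\lfloor\frac{1}{C|S|^3\ln^2H}\,\min\left\{\left(\frac{|S|^2|A|}{Ck^2}\right)^{k},\;H^{1/(k+2)}\right\}\right\rfloor$$
*policies is $0.1$-optimal.*

**Theorem 2.** *On every $n$-regular POMDP, the algorithm of Section 4 has sample complexity at most*
$$\Big(n\ln\frac{H}{\epsilon\delta}\Big)^{O(1)}\cdot\frac{d^{k-1}+H^{1/k}}{\epsilon^2}.$$
*For $k=\lceil\sqrt{\ln H/\ln d}\,\rceil$, the numerator is at most $2\exp\sqrt{\ln H\ln d}$.*

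Let $N^*$ be the minimax sample complexity over $n$-regular POMDPs of given sizes, at $\epsilon=0.1$ and $\delta=1/4$. The two theorems match in the following senses.

**Corollary 1.** *For every $\eta\in(0,1/4]$ we have $N^*\le C_\eta\,n^{O(1)}d^{1/(4\eta)}H^\eta$. Conversely, any bound $N^*\le C'n^cd^aH^\eta$ that holds for all sizes has $a+c\ge\frac1{4\eta}-1$. In particular, $N^*$ is not bounded by any polynomial in $n$ and $\ln H$.*

**Corollary 2.** *Let $H\to\infty$ with $|A|\ge2$, $|Z|=|R|=|S|\ge\ln H$, $\ln\ln H=o(\ln d)$ and $\ln d=o(\ln H)$. Let $\max\{|A|,C|S|^3\ln H\}\le n\le d^{O(1)}$. Then*
$$\ln N^*=(1+o(1))\sqrt{\ln H\,\ln d}.$$

Phase 2 is essential for these rates. Call an algorithm a *four-step algorithm* if it chooses policies using only the first four steps of earlier episodes.

**Theorem 3.** *There is a four-step algorithm with sample complexity $(n\ln\frac H{\epsilon\delta})^{O(1)}H^2/\epsilon^2$. For $\epsilon\le0.01$ and $\delta\le1/4$, every four-step algorithm has sample complexity $\Omega(H^2/\epsilon^2)$ on some $4$-regular POMDP.*

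The rest of this section states the lemmas behind Theorems 1 and 2. All proofs are in the appendix.

### 5.2 Lower Bound Lemmas

Let $m\ge2$ be the largest power of two with $4mk\le|S|-2$, so that $m\ge|S|/(10k)$. Put
$$q=\Big(\frac{100|S|}{\sqrt H}\Big)^{\frac1{k+2}},\quad p=\frac q{\sqrt H},\quad \nu=\frac1{4|S|},\quad t_0=\lceil2|S|\ln H\rceil,\quad \alpha=\frac1{10|S|t_0}.$$
We may assume that $N\ge1$ and that $C$ is large. Then $H\ge|S|^9$, and
$$Hpq^{k+1}=100|S|,\qquad Nq^2|S|^2\ln^2H\le100/C.\tag{1}$$

**States.** There are a *home* state, a *goal* state, and a set $\Omega$ of other states. The set $\Omega$ consists of $k$ levels and some padding states. Each level has an in-tree and an out-tree. The nodes of each tree are the binary strings of length at most $\log_2m$, and the two trees share the empty string. A level thus has $4m-3$ states, including $m$ in-leaves and $m$ out-leaves.

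**Null model $\mathcal M_0$.** Name two of the actions $0$ and $1$. The *tree moves* of $a\in\{0,1\}$ take an in-node $\sigma a$ to the in-node $\sigma$, and a non-leaf out-node $\sigma$ to the out-node $\sigma a$. Other actions have no tree moves.

For each action the tree moves are injective. Extend them to a permutation $g_a$ of $\Omega$ that preserves each level. From $s\in\Omega$, action $a$ leads to $g_a(s)$ with probability $1-1/|S|$ if this is a tree move, and with probability $\nu$ otherwise. All remaining probability goes to home. Home and goal are absorbing. The initial belief puts mass $0.9$ on home and spreads mass $0.1$ uniformly over $S$.

The goal emits its own observation and reward 1. Each other state has its own observation symbol and its own reward value in $[0,1/20]$. On these $|S|-1$ states, $Z_a$ and $R_a$ both equal $\alpha$ times the identity plus $1-\alpha$ times the uniform matrix.

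**Hard models $\mathcal M_\omega$.** A secret $\omega$ gives each level $i$ an in-leaf $u_i$, an out-leaf $x_i$ and an action $c_i$. We add the following edges, taking their mass from the transitions to home.

| Edge | Action | Probability |
|---|---|---|
| home $\to u_1$ | any | $p$ |
| $x_i\to u_{i+1}$, for $i<k$ | $c_i$ | $q$ |
| $x_k\to$ goal (the *final edge*) | $c_k$ | $q^2$ |

Let $\mathcal M'_\omega$ be the same model with the final edge redirected to home. In the analysis we still record when that edge is taken.

The first lemma says that a good policy must open the lock.

**Lemma 1.** *Each $\mathcal M_\omega$ is $n$-regular. Every $0.1$-optimal policy for it takes the final edge with probability at least $1/5$.*

The second says that an unopened lock reveals very little.

**Lemma 2.** *Under any policy, the KL divergence of an observed episode of $\mathcal M'_\omega$ from one of $\mathcal M_0$ is at most $153\,q^2|S|^2\ln^2H$.*

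The third says that a single episode cannot test many secrets, despite its length.

**Lemma 3.** *There are numbers $F_t(\omega)\ge0$, determined by $\omega$ and $a_1,\dots,a_t$, with two properties. In $\mathcal M'_\omega$, given the observed history and $a_t$, the final edge is taken at step $t$ with probability at most $F_t(\omega)$. For every action sequence and uniformly random $\omega$,*
$$\mathbb E_\omega\sum_{t\le H}F_t(\omega)\le|S|q^2+200|S|\Big(\frac{2}{m^2|A|}\Big)^k.$$

### 5.3 Upper Bound Lemmas

Phase 1 localizes the parameters, with one labeling of the states shared by all actions.

**Lemma 4.** *Suppose the four-step laws of two $2n$-regular models under uniform actions are within $\gamma$ in total variation. Then, after relabeling the states of one model, all their parameters differ by at most $n^{O(1)}\gamma$.*

Put $\ell=K^{10}$, $L=K^2\ell$ and $\rho=1/(6nL)$. In the rest of this subsection we assume that the true model $\theta^*$ lies in $\Theta_1$. We also assume that every $\theta\in\Theta_1$ has been relabeled to lie entrywise within $\rho\xi$ of $\theta^*$. Appendix D justifies both assumptions.

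Define the one-step operator
$$M^\theta(a,y)=\operatorname{diag}(Z_a(z|\cdot))\,T_a\operatorname{diag}(R_a(r|\cdot)).$$
For a word $u$ of action–outcome pairs, $M^\theta(u)$ is the product of these operators, with the first step on the right. Let $\bar M(u)$ be $M^{*}(u)$ computed with every entry of $T,Z,R$ increased by $\rho$, and let $\bar N(u)=\mathbf1^\top\bar M(u)\mathbf1$. The column sums of $\sum_y\bar M(a,y)$ are at most $e^{1/(2L)}$. Hence, if $v$ ranges over the leaves of a deterministic policy tree of depth at most $L$,
$$\sum_v\mathbf1^\top\bar M(v)\le2\cdot\mathbf1^\top.\tag{2}$$

The matrix $M^\theta(u)$ is a polynomial in the $d$ variables $(\theta-\theta^*)/\rho$. Its coefficients are nonnegative matrices that sum to $\bar M(u)$. Therefore, entrywise,
$$\big|\text{terms of degree}\ge j\text{ in }M^\theta(u)\big|\le\xi^j\,\bar M(u).\tag{3}$$

This expansion is useful only for short words. We therefore cut episodes at times when every candidate model has forgotten its earlier belief. Let
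$$\bar b_\theta(w)=\frac{M^\theta(w)\mathbf1}{\mathbf1^\top M^\theta(w)\mathbf1},\qquad f_\theta(w)=\sum_s\Big\|M^\theta(w)e_s-\big(\mathbf1^\top M^\theta(w)e_s\big)\bar b_\theta(w)\Big\|_1 .$$

**Definition 1.** Fix a deterministic policy and divide the episode into blocks of $\ell$ steps. Let $P$ denote true probability conditional on the history before a block. A complete block $w$ is *good* if
$$\bar N(w)+\sum_{j\le\ell}P(w_{<j})\bar N(w_{>j})\le\Lambda P(w),\quad\text{where }\Lambda=16n^3\ell,\tag{4}$$
$$\text{and}\qquad\sum_{\theta\in\Theta_1}f_\theta(w)\le\zeta^4P(w).\tag{5}$$
Cut the episode after each good block, and also whenever $L$ steps have passed without a cut. The pieces are *segments*. A segment is *anchored* if it starts right after a good block. For a given segment, $p_\theta$ denotes its law under $\theta$ given the preceding history.

Segments depend on $\theta^*$ and are used only in the analysis.

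**Lemma 5.** *Given any history, the next complete block is good with probability at least $1/2$.*

Let $G_a^\theta=(R_a^\theta)^+R_a^*$, where $+$ denotes the pseudoinverse, and let $G^\theta_\emptyset$ be the identity. With $b_t^*$ the true belief at step $t<H$, define the *residual*
$$\psi_t(\theta)=\big(M^\theta(a_t,y_t)G^\theta_{a_t}-G^\theta_{a_{t+1}}M^*(a_t,y_t)\big)\,b_t^*.$$
Let $\phi(\theta)\in\mathbb R^D$ list all products of

- a monomial of degree less than $k$ in the $d$ variables $(\theta-\theta^*)/\rho$, and
- an entry of a matrix $M^\theta(a,y)G_a^\theta-G_{a'}^\theta M^*(a,y)$, with $a'\in A\cup\{\emptyset\}$.

Then $D\le4n^6d^{k-1}$, and each residual is a linear function of $\phi(\theta)$. The next lemma is the main step.

**Lemma 6.** *For each anchored segment there are numbers $c_\theta\in[1/2,3/2]$ and a matrix $\mathcal L$, independent of $\theta$ and with absolute entries summing to $K^{O(1)}$, such that for all $\theta\in\Theta_1$,*
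$$\big\|\mathcal L\phi(\theta)-(c_\theta p_\theta-p_*)\big\|_1\le K^{O(1)}\xi^k\Big(\sum_t\|\psi_t(\theta)\|_1+\|p_\theta-p_*\|_1\Big)+\zeta .$$
*The sum is over the preceding good block. The exponents do not depend on $C_1,C_2,C_3$.*

Because the error scales with the model's own prediction errors, it accumulates over an episode like $\sqrt H$ rather than $H$. This is what gives the constant 1 in Corollary 2.

Finally, every round gathers evidence against some candidate.

**Lemma 7.** *Let $\theta\in\Theta_1$, and let $\pi$ be deterministic with $\mathrm{TV}(P_\theta^\pi,P_*^\pi)>\epsilon/6$. In $N_2$ episodes of $\pi$, with probability at least $1-e^{-K^2}$, the sum of $h^2(p_\theta,p_*)$ over segments that are not first in their episode is at least 1.*

Lemmas 6 and 7 turn each round into a new linear constraint on $\phi(\theta)$. A determinant argument then allows only $K^{O(1)}D$ rounds.

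## 6 CONCLUSION

Under the assumptions of Guo, Doroudi and Brunskill, the horizon exponent can be lowered from 4 to exactly 2 using four steps per episode. With whole episodes it can be lowered to any $\eta>0$, at the price of degree $1/(4\eta)+O(1)$ in the model size.

We have not optimized the fixed polynomial factors. The sharp constant in Corollary 2 is proved only for $|Z|=|R|=|S|\ge\ln H$. It is also open whether an efficient algorithm with a planning oracle can attain the same trade-off.

## A Appendix Overview

Appendix B collects four general tools. Appendix C proves Lemmas 1–7. Appendix D proves the theorems and corollaries.

## B Helper Lemmas

### B.1 Coupling Lemma

*If all parameters of two models differ by at most $\gamma$, their $t$-step laws under any policy are within $2tn\gamma$ in total variation.*

*Proof.* Couple the $3t+1$ random draws in order. Each fails with probability at most $n\gamma/2$. ∎

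### B.2 Likelihood Lemma

*Let data generated by $\theta^*$ be cut into pieces at stopping times, and let $\theta^*\in\Theta'\subseteq\Theta$. With probability at least $1-|\Theta|e^{-\beta/2}$, the following holds at every cut. The log-likelihood of $\theta^*$ is within $\beta$ of the maximum over $\Theta'$. Every $\theta$ with that property has $\sum h^2\le\beta$, where the sum compares the conditional laws of the past pieces under $\theta$ and $\theta^*$.*

*Proof.* Let $Y$ be the likelihood ratio of $\theta$ to $\theta^*$. Each piece multiplies $\sqrt Y$ by a factor with conditional mean $1-h^2\le e^{-h^2}$. So $\sqrt Y\exp(\sum h^2)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, $\frac12\ln Y+\sum h^2\le\beta/2$ for all $\theta$ and all cuts, with the stated probability. This gives $\ln Y\le\beta$. It also gives $\sum h^2\le\beta$ whenever $\ln Y\ge-\beta$. ∎

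### B.3 Forgetting Lemma

*For $\theta\in\Theta$ and $w$ ranging over the $\ell$-step words of a deterministic policy, $\sum_wf_\theta(w)\le n^2e^{-\ell/(16n^3)}$.*

*Proof.* For a signed vector $x$, let $\Phi(x)=\sqrt{\|x^+\|_1\|x^-\|_1}$. For a nonnegative matrix $M$, we have $\Phi(Mx)\le\sqrt{\|Mx^+\|_1\|Mx^-\|_1}$.

If $x^+$ and $x^-$ are nonzero, their normalizations are beliefs with disjoint supports. By Assumption 3, their laws for $y$ are at total variation distance at least $1/(2n^{3/2})$, so $h^2\ge1/(8n^3)$. Hence $\sum_y\Phi(M(a,y)x)\le(1-1/(8n^3))\Phi(x)$. By induction,
$$\sum_w\Phi(M(w)x)\le e^{-\ell/(8n^3)}\Phi(x).$$

Fix $s$ and let $N(w)=\mathbf1^\top M(w)\mathbf1$. View the entrywise ratio $X=M(w)e_s/M(w)\mathbf1\in[0,1]$ as a random variable under $\bar b_\theta(w)$. For $x_c=e_s-c\mathbf1$ with $c\in[0,1]$, we have $\|(M(w)x_c)^\pm\|_1=N(w)\,\mathbb E(X-c)^\pm$ and $\Phi(x_c)\le|S|/2$. Splitting the integral at $\mathbb EX$ shows that
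$$\int_0^1\min\{\mathbb E(X-c)^+,\mathbb E(X-c)^-\}\,dc=\tfrac12\operatorname{Var}X.$$
It follows that $\sum_wN(w)\operatorname{Var}X\le|S|e^{-\ell/(8n^3)}$.

The $s$-th term of $f_\theta(w)$ is $N(w)\,\mathbb E|X-\mathbb EX|$, and $\sum_wN(w)=|S|$. Apply Cauchy–Schwarz and sum over $s$. ∎

### B.4 Potential Lemma

This is the usual elliptical potential argument (Abbasi-Yadkori et al., 2011).

*Let $x_i,\phi_i\in\mathbb R^D$, for $i\le I$, have Euclidean norm at most $B$. If $\langle x_i,\phi_i\rangle\ge1/2$ and $\sum_{j<i}\langle x_j,\phi_i\rangle^2\le\Gamma$ for all $i$, then $I\le8(1+\Gamma)D\ln(1+IB^4)$.*

*Proof.* Let $\Sigma_i=B^{-2}\mathrm{Id}+\sum_{j<i}x_jx_j^\top$. Since $\phi_i^\top\Sigma_i\phi_i\le1+\Gamma$, Cauchy–Schwarz gives $x_i^\top\Sigma_i^{-1}x_i\ge1/(4+4\Gamma)$. Each step therefore increases $\ln\det\Sigma_i$ by at least $1/(8+8\Gamma)$. The total increase is at most $D\ln(1+IB^4)$. ∎

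## C Main Lemmas

### C.1 Proof of Lemma 1

**Regularity.** The observation and reward matrices have least singular value $\alpha\ge1/n$.

In $\mathcal M_0$, the restriction of $T_a$ to $\Omega$ is a weighted permutation with weights at least $\nu$. Solving $T_ax=y$ on $\Omega$ first and then at home gives $\|T_a^{-1}\|_{1\to1}\le2/\nu=8|S|$. The secret edges change $T_a$ by at most $2q\le1/(16|S|)$ in this norm. So in $\mathcal M_\omega$ the inverse has norm at most $16|S|$, and $\sigma_{\min}(T_a)\ge1/(16|S|^{3/2})$.

Under every action, every state has an incoming edge of probability at least $\nu$. After any two actions, each state therefore has probability at least $\nu^2/(10|S|)\ge1/n$.

**Value.** Consider the following word. It starts with one arbitrary action. Then, for each level $i$, it spells $u_i$ backwards, spells $x_i$, and plays $c_i$. Its length is at most $|S|$. From home, it reaches the goal with probability at least $pq^{k+1}(1-1/|S|)^{|S|}\ge25|S|/H$.

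Repeat this word, and let $P_j$ be the probability of being at the goal after $j$ repetitions. Each step retains at most a fraction $1-1/|S|$ of the mass in $\Omega$ and adds at most $p\le0.1/|S|$. So the mass in $\Omega$ never exceeds $0.1$, and
$$P_{j+1}\ge P_j+(25|S|/H)(0.9-P_j).$$
After $\lfloor H/(2|S|)\rfloor\ge H/(4|S|)$ repetitions, $P_j\ge0.8$. Hence $V^*\ge0.4H$.

On the other hand, every policy has $V^\pi/H\le1/20+b(\text{goal})+\Pr(\text{final edge})$, and $b(\text{goal})\le0.01$. Thus $V^\pi\ge0.3H$ forces $\Pr(\text{final edge})\ge1/5$. ∎

### C.2 Proof of Lemma 2

In both models, an episode starts at the goal with the same probability. Such episodes are recognizable and have the same law. We therefore condition on not starting there.

Let $\mu=((1-\alpha)/(|S|-1))^2$. For non-goal states and symbols, the product $R_a(r|s)Z_a(z|s')$ lies in $[\mu,\lambda\mu]$, where $\lambda=(1+\alpha|S|)^2\le e^{1/(5t_0)}$. Put $\lambda'=\lambda/(1-p)\le1+1/(2|S|)$.

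Let $o_t\in\mathbb R^\Omega$ be the posterior probabilities of the states in $\Omega$, divided by that of home. Let $Q_a$ be $T_a$ restricted to $\Omega$. In $\mathcal M'_\omega$, Bayes' rule gives, entrywise,
$$o_{t+1}\le\lambda'\,(Q_{a_t}o_t+p\,e_{u_1}).\tag{6}$$
The column sums of $\lambda'Q_a$ are at most $1-1/(2|S|)$, and $\|o_1\|_1\le1/9$. So on every history,
$$\|o_t\|_1\le e^{-(t-1)/(2|S|)}+4|S|p.$$
The same bound holds in $\mathcal M_0$.

**The first $t_0$ steps.** Fix a sequence of actions and outcomes. Apart from a policy factor common to both models, its probability is an average over hidden paths of numbers in $[\mu^{t_0},2\mu^{t_0}]$. The two path laws are within $t_0q$ in total variation. Hence the likelihood ratio is within $t_0q$ of 1, and $\mathrm{KL}\le\chi^2\le t_0^2q^2$.

**Later steps.** For $t>t_0$ we have $\|o_t\|_1\le1/H+4|S|p\le5|S|p$, since $Hp\ge1$ by (1). In either model, $s_t$ and $s_{t+1}$ are both home except with conditional probability at most $6|S|p$. The two predictive probabilities of any outcome are thus at least $\mu$ and differ by at most $12|S|p\mu$. The step contributes at most $144|S|^2p^2$.

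The total is at most $t_0^2q^2+144|S|^2q^2\le153\,q^2|S|^2\ln^2H$. ∎

### C.3 Proof of Lemma 3

Let $\bar o_t$ solve (6) with equality, starting from $o_1$. Define
$$F_t(\omega)=q^2\,\mathbb 1\{a_t=c_k\}\,\bar o_t(x_k).$$
The first property holds because the posterior probability of $x_k$ is at most $o_t(x_k)\le\bar o_t(x_k)$.

For the second, expand $\bar o_t$ as a sum over weighted paths. Paths that start from $o_1$ contribute at most $2|S|q^2\|o_1\|_1\le|S|q^2$. Every other path enters $u_1$ at one of at most $H$ times and crosses the levels in order. Within a level, a tree move has weight at most 1, and any other move has weight at most $2\nu$.

Fix a time of arrival in level $i$. Given $u_i$, the actions determine a unique path inside the level. We bound the sum of its weights at the times when it is at $x_i$ and the action is $c_i$, using three facts:

- Averaging over $(x_i,c_i)$ counts each visit to an out-leaf with a factor $1/(m|A|)$.
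- At most one of the $m$ choices of $u_i$ reaches an out-leaf by tree moves alone, because the actions must spell $u_i$ backwards.
- No move from an out-leaf is a tree move.

The average over $(u_i,x_i,c_i)$ is therefore at most
$$\frac1{m|A|}\cdot\frac{1/m+2\nu}{1-2\nu}\le\frac2{m^2|A|}.$$
This bound holds for every arrival time, and the secrets of different levels are independent. So the bounds multiply. The entry times and the secret edges contribute a further factor of at most $Hpq^{k+1}(\lambda')^k\le200|S|$. ∎

### C.4 Proof of Lemma 4

Write $\approx$ for equality up to $n^{O(1)}\gamma$, and use primes for the second model. We may assume that $\gamma$ is smaller than any fixed inverse power of $n$, since otherwise the claim is trivial.

Let $U(s,(a,z))=\Pr(s_3=s,a_2=a,z_2=z)$ and $\mu_a(s)=\Pr(s_3=s,a_2=a)$. By Assumptions 2 and 3,
$$\|U^\top x\|_1=\sum_a\|Z_a\operatorname{diag}(\mu_a)x\|_1\ge n^{-O(1)}\|x\|_1.$$
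So $U$ has a right inverse of norm $n^{O(1)}$.

The entries of $R_ab$, $R_aU$ and $R_{a'}M(a,y)U$ are probabilities of observable events in the first four steps, conditional on at most two actions. They therefore agree in the two models up to $\approx$.

Fix $a_0$ and put $G=(R'_{a_0})^+R_{a_0}$. Then $b'\approx Gb$, $U'\approx GU$ and $M'(a,y)U'\approx GM(a,y)U$. Cancelling $U$ gives
$$R'_aG\approx R_a,\qquad M'(a,y)G\approx GM(a,y).$$
The first relation implies $\mathbf1^\top G\approx\mathbf1^\top$. Summing the second over $y$ gives $T'_aG\approx GT_a$. Summing it over $z$ alone and cancelling $T'_a$ gives
$$G_{ij}\big(R'_a(r|i)-R_a(r|j)\big)\approx0\quad\text{for all }i,j,r.$$

Distinct columns of $R_a$ are more than $1/(2n)$ apart. So in each row of $G$, all entries but at most one are $\approx0$. Every column sum is $\approx1$, so the exceptional entries lie in distinct columns and are $\approx1$. After relabeling, $G\approx\mathrm{Id}$.

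It follows that $b'\approx b$, $R'_a\approx R_a$ and $T'_a\approx T_a$. Summing the second relation over $r$ and cancelling $T_a$ gives $Z'_a\approx Z_a$. ∎

### C.5 Proof of Lemma 5

For any $X\ge0$, the words with $X(w)>cP(w)$ have total probability at most $\sum_wX(w)/c$.

By (2), the left side of (4) sums over $w$ to at most $2|S|(1+\ell|Z||R|)\le\Lambda/4$. By the Forgetting Lemma, the left side of (5) sums to at most $|\Theta|n^2e^{-K^7/16}\le\zeta^4/4$. Each condition thus fails with probability at most $1/4$. ∎

### C.6 Proof of Lemma 6

**Residuals.** Let $b_t^\theta$ be the belief under $\theta$. Let $\Delta_t(\theta)$ be the $\ell_1$ distance between the laws of $y_t$ under $\theta$ and $\theta^*$, given the history and $a_t$. Since
$$G^\theta_{a_t}b_t^*-b_t^\theta=(R_{a_t}^\theta)^+(R_{a_t}^*b_t^*-R_{a_t}^\theta b_t^\theta),$$
this vector has $\ell_1$ norm at most $2n^2\Delta_t$. Write $P_\theta(y_t)$ for the conditional probability of $y_t$. Then
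$$\psi_t=M^\theta(a_t,y_t)(G^\theta_{a_t}b_t^*-b_t^\theta)+\big(P_\theta(y_t)-P_*(y_t)\big)b_{t+1}^\theta+P_*(y_t)\big(b_{t+1}^\theta-G^\theta_{a_{t+1}}b_{t+1}^*\big).$$
Therefore
$$\|\psi_t\|_1\le3n^2\big(\Delta_t+P_*(y_t)\Delta_{t+1}\big).\tag{7}$$

**Forgetting the past.** Let $w$ be the good block, and index time from its start. Put
$$x=G^\theta_{a_1}b_1^*,\qquad c_\theta=\mathbf1^\top M^\theta(w)x/P(w).$$
We have $G_a^\theta-\mathrm{Id}=(R_a^\theta)^+(R_a^*-R_a^\theta)$, so $\|x-b_1^*\|_1\le K^{O(1)}\xi$. By (3) and (4), $|c_\theta-1|\le K^{O(1)}\xi\Lambda$. For large $C_1$, this gives $\|x\|_\infty\le2$ and $c_\theta\in[1/2,3/2]$.

By (5), the vector $M^\theta(w)x/P(w)$ is within $2\zeta^4$ of $c_\theta\bar b_\theta(w)$ in $\ell_1$. All parameters of $\theta$ are at least $\zeta$, so every entry of $b_1^\theta$ is at least $\zeta^2$. Hence
$$\mathbf1^\top M^\theta(w)b_1^\theta\ge\zeta^2\,\mathbf1^\top M^\theta(w)\mathbf1\ge\zeta^2P(w)/4.$$
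Using (5) again, $b^\theta_{\ell+1}$ is within $4\zeta^2$ of $\bar b_\theta(w)$. For outcomes $v$ of the segment, define $Q(v)=\mathbf1^\top M^\theta(wv)x/P(w)$. Then
$$\|Q-c_\theta p_\theta\|_1\le2\zeta^4+6\zeta^2\le\zeta.$$

**Telescoping.** Let $u=wv$ have length $J$, and define its last residual $\psi_J$ using $G^\theta_\emptyset$ in place of $G^\theta_{a_{J+1}}$. Since $P(u_{<j})M^*(u_j)b_j^*=P(u_{\le j})b_{j+1}^*$, the following sum telescopes:
$$Q(v)-p_*(v)=\sum_{j=1}^J\frac{P(u_{<j})}{P(w)}\,\mathbf1^\top M^\theta(u_{>j})\,\psi_j(\theta).$$
Replace each $M^\theta(u_{>j})$ by its terms of degree less than $k$. The result is linear in $\phi(\theta)$, and this defines $\mathcal L$. By (2) and (4), the absolute entries of $\mathcal L$ sum to at most
$$\sum_v\sum_j\frac{P(u_{<j})\bar N(u_{>j})}{P(w)}\le2\Lambda+2n^3L.$$

**Truncation error.** The term $j=J$ is unchanged by the replacement. By (3), the total error is at most
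$$\xi^k\sum_v\sum_{j<J}\frac{P(u_{<j})\bar N(u_{>j})}{P(w)}\,\|\psi_j\|_1.$$
By (2) and (4), the terms with $j\le\ell$ contribute at most $2\Lambda\xi^k\sum_{j\le\ell}\|\psi_j\|_1$.

For $j>\ell$, first sum over $u_{>j}$ using (2), and then apply (7). These terms contribute at most $n^{O(1)}\xi^k\sum_\tau p_*(\tau)\Delta(\tau)$. Here $\tau$ ranges over the internal nodes of the segment's tree, and $\Delta(\tau)$ is the one-step distance at $\tau$. Now
$$p_*(\tau)\Delta(\tau)\le|p_\theta(\tau)-p_*(\tau)|+\sum_y|p_\theta(\tau y)-p_*(\tau y)|\le2\sum_{v\text{ extending }\tau}|p_\theta(v)-p_*(v)|.$$
Each $v$ extends at most $L$ internal nodes. So $\sum_\tau p_*(\tau)\Delta(\tau)\le2L\|p_\theta-p_*\|_1$, which completes the bound. ∎

### C.7 Proof of Lemma 7

Let $P'$ follow $\theta^*$ during the first segment and the conditional laws of $\theta$ afterwards. By the Coupling Lemma, $\mathrm{TV}(P',P_\theta^\pi)\le2Ln\rho\xi\le\epsilon/12$. Hence $\mathrm{TV}(P',P_*^\pi)\ge\epsilon/12$.

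Let $h_1^2,h_2^2,\dots$ be the squared distances for the later segments of one episode. Each is known when its segment begins. Put $X=\min\{1/2,\sum_jh_j^2\}$.

Stop the episode just before any segment that would take the running sum above $1/2$. Let $X'\le X$ be the stopped sum, and let $Y$ be the stopped likelihood ratio of $P'$ to $P_*^\pi$. All expectations below are under $\theta^*$. By optional stopping,
$$1=\mathbb E\Big[\sqrt Y\prod_j(1-h_j^2)^{-1}\Big]\le\mathbb E\big[\sqrt Y(1+2X')\big].$$
The Hellinger distance $g$ between the stopped laws satisfies $g^2=1-\mathbb E\sqrt Y$ and $\mathbb E(\sqrt Y-1)^2=2g^2$. Using $X'^2\le X/2$ and Cauchy–Schwarz,
$$g^2\le2\,\mathbb E[\sqrt YX']\le2\,\mathbb EX+2g\sqrt{\mathbb EX}.$$
So $g\le3\sqrt{\mathbb EX}$. Early stopping has probability at most $2\,\mathbb EX$. Therefore
$$\epsilon/12\le\sqrt2\,g+2\,\mathbb EX\le6\sqrt{\mathbb EX}.$$

The $N_2$ independent copies of $X\in[0,1/2]$ thus have total mean at least $K^3/72^2$. For large $K$, a Chernoff bound gives the claim. ∎

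## D Main Theorems

### D.1 Proof of Theorem 1

Let $F(\omega)$ be the sum of $F_t(\omega)$ over all steps of the first $N$ episodes. For large $C$, Lemma 3 and (1) give $\mathbb E_\omega F(\omega)\le10^{-4}$ for every action sequence. Under $\mathcal M_0$ the actions are independent of $\omega$. So $F(\omega)>0.01$ has average probability at most $0.01$ there.

By Lemma 2, (1), the chain rule and Pinsker's inequality, the observed $N$-episode laws of $\mathcal M_0$ and $\mathcal M'_\omega$ are within $0.01$ in total variation.

In $\mathcal M'_\omega$, the probability of taking the final edge while the running sum of the $F_t(\omega)$ is at most $0.01$ is itself at most $0.01$. Adding these three bounds, there is an $\omega$ for which the final edge is taken in the first $N$ episodes with probability at most $0.03$.

The models $\mathcal M_\omega$ and $\mathcal M'_\omega$ can be coupled to agree until that edge is first taken. So the same bound holds in $\mathcal M_\omega$. Apply Lemma 1 to the first episode whose policy is $0.1$-optimal. Such an episode occurs among the first $N$ with probability at most $5\times0.03<1/2$. ∎

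### D.2 Proof of Theorem 2

**Reduction to the grid.** Phases 1 and 2 use at most
$$N_1+IN_2\le K^{O(1)}(H^{1/k}+d^{k-1})/\epsilon^2$$
episodes, and hence $e^{O(K)}$ steps.

In each probability vector of the true model, round all entries but a largest one up to positive multiples of $\zeta$, and adjust that one. This gives a model $\theta^*\in\Theta$ within $n\zeta$ of the truth. By the Coupling Lemma, replacing the truth by $\theta^*$ changes the law of both phases, and the value of every policy, by $e^{-\Omega(K^2)}$.

It therefore suffices to show the following when the data come from $\theta^*$. With probability $1-e^{-\Omega(K^2)}$, Phase 2 ends at its test with $\theta^*\in\mathcal C_i$. The chosen model then predicts every value to within $\epsilon H/3$, so its optimal policy is $\epsilon$-optimal for the truth.

**Good events.** Apply the Likelihood Lemma to Phase 1. Then $\theta^*\in\Theta_1$, and all four-step laws in $\Theta_1$ are within $\sqrt{2\beta/N_1}$ of the true one. For large $C_2$, Lemma 4 gives the assumptions of Section 5.3.

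In each round $i$ that is played, one of the two models found has $\mathrm{TV}(P^{\pi_i}_{\theta},P_*^{\pi_i})>\epsilon/6$. Call it $\theta_i$. By Lemma 5, except with probability $e^{O(K)}2^{-K^2}$, every segment other than the first of an episode is anchored. Define
$$W_i(\theta)=\sum_{\text{anchored segments of round }i}h^2(p_\theta,p_*),\qquad E_i(\theta)=\frac1{\sqrt{N_2H}}\sum_{\text{steps }t<H\text{ of round }i}\|\psi_t(\theta)\|_1.$$

By Lemma 7, we may assume that $W_i(\theta_i)\ge1$ in every round. Apply the Likelihood Lemma to Phase 2 twice, once with segments as the pieces and once with single steps. Together with (7), $\Delta_t^2\le8h^2$ and Cauchy–Schwarz, this gives
$$\sum_{j<i}W_j(\theta_i)\le\beta,\qquad\sum_{j<i}E_j(\theta_i)^2\le K^{O(1)}.\tag{8}$$
The total failure probability so far is $e^{-\Omega(K^2)}$.

**One linear constraint per round.** We construct $x_i\in\mathbb R^D$ such that $\langle x_i,\phi(\theta_i)\rangle\ge1/2$ and, for all $\theta\in\Theta_1$,
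$$|\langle x_i,\phi(\theta)\rangle|\le3W_i(\theta)+13\sqrt{W_i(\theta)}+E_i(\theta)+\sqrt\zeta.\tag{9}$$

*Case $E_i(\theta_i)\ge1$.* In the definition of $E_i$, replace each absolute value by multiplication with the sign that the coordinate has at $\theta_i$. This gives a linear functional of $\phi(\theta)$ with both properties.

*Case $E_i(\theta_i)<1$.* Write $h_\theta=h(p_\theta,p_*)$. Select anchored segments of the round such that the sum $W'(\theta)=\sum h_\theta^2$ over them satisfies $1\le W'(\theta_i)\le2$. On each selected segment, let
$$g_0=\frac{p_{\theta_i}-p_*}{p_{\theta_i}+p_*},\qquad g=g_0-\langle g_0,p_*\rangle.$$
Then $|g|\le2$ and $\langle g,c_\theta p_\theta-p_*\rangle=c_\theta\langle g_0,p_\theta-p_*\rangle$.

For any two laws, $\sum(P-Q)^2/(P+Q)$ lies between $2h^2$ and $4h^2$. Hence $\langle g_0,p_{\theta_i}-p_*\rangle\ge2h_{\theta_i}^2$ and $\langle g_0^2,p_*\rangle\le4h_{\theta_i}^2$. Writing
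$$p_\theta-p_*=(\sqrt{p_\theta}-\sqrt{p_*})^2+2\sqrt{p_*}(\sqrt{p_\theta}-\sqrt{p_*})$$
and applying Cauchy–Schwarz gives
$$|\langle g_0,p_\theta-p_*\rangle|\le2h_\theta^2+4\sqrt2\,h_{\theta_i}h_\theta.$$
So the sum of $\langle g,c_\theta p_\theta-p_*\rangle$ over the selected segments is at least 1 at $\theta=\theta_i$. For every $\theta$, its absolute value is at most $3W'(\theta)+12\sqrt{W'(\theta)}$.

Let $x_i=\sum\mathcal L^\top g$ over the selected segments. Distinct segments have distinct preceding blocks, and there are at most $N_2H$ segments. By Lemma 6, $\langle x_i,\phi(\theta)\rangle$ differs from the sum just bounded by at most
$$K^{O(1)}\xi^k\sqrt{N_2H}\,\big(E_i(\theta)+\sqrt{W'(\theta)}\big)+2N_2H\zeta\le\tfrac1{10}\big(E_i(\theta)+\sqrt{W'(\theta)}\big)+\sqrt\zeta,$$
for large $C_1$. At $\theta_i$ this error is below $1/2$. Both properties follow.

**Counting rounds.** By (8) and (9), $\sum_{j<i}\langle x_j,\phi(\theta_i)\rangle^2\le K^{O(1)}$. The number $I$ and the norms of $x_i$ and $\phi(\theta_i)$ are all at most $e^{K^2}$.

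If all $I$ rounds were played, the Potential Lemma would give $I\le K^{O(1)}d^{k-1}$, with an exponent independent of $C_3$. This is false for large $C_3$, so Phase 2 ends at its test. ∎

### D.3 Proof of the Corollaries

**Corollary 1.** With $\eta'=\eta/(1+\eta)$,
$$\sqrt{\ln H\ln d}\le\eta'\ln H+\Big(\frac1{4\eta}+\frac14\Big)\ln d.$$
The upper bound follows from Theorem 2, since $d\le3n^3$ and $(\ln H)^{O(1)}H^{\eta'}\le C_\eta H^\eta$.

For the converse, let $k\ge1$ be an integer nearest to $1/(2\eta)-1$. Take $|S|=8k+2$, $n=|A|\to\infty$ and $H=|A|^{k(k+2)}$. Theorem 1 gives $N^*\ge|A|^{k-o(1)}$. Hence
$$a+c\ge k-\eta k(k+2)\ge\frac1{4\eta}-1.$$
A bound polynomial in $n$ and $\ln H$ would violate this for small $\eta$. ∎

**Corollary 2.** The prefactors in both theorems are $d^{\pm O(1)}$, and $\ln d=o(\sqrt{\ln H\ln d})$. Theorem 2 therefore gives the upper bound.

For the lower bound, take $k=\lfloor\sqrt{\ln H/\ln d}\rfloor$. Then $k\to\infty$, $\ln k=o(\ln d)$, and eventually $8k+2\le|S|$. Since $d=3|S|^2|A|$, both terms of the minimum in Theorem 1 have logarithm $(1-o(1))\sqrt{\ln H\ln d}$. ∎

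### D.4 Proof of Theorem 3

**Upper bound.** Run Phase 1 for $K^{O(1)}H^2/\epsilon^2$ episodes, and reduce to the grid as in D.2. By the Likelihood Lemma and Lemma 4, every surviving model is within $\epsilon/(6nH)$ of $\theta^*$ after relabeling. By the Coupling Lemma, its optimal policy is $\epsilon$-optimal.

**Lower bound.** Take two states, good and bad, two actions, and a uniform initial belief. Rewards and observations are Bernoulli, with mean $3/4$ in the good state and $1/4$ in the bad state. In model $j\in\{1,2\}$, action $j$ moves good to bad with probability $p=100\epsilon/H$. All other transitions keep the state fixed. Both models are $4$-regular, and avoiding action $j$ is optimal in model $j$.

Fix a policy. Let $X_j$ count its uses of action $j$ in the first $\lfloor H/2\rfloor$ steps when it receives outcomes from the good state. In model $j$, the state changes during those steps with probability $\frac12\mathbb E[1-(1-p)^{X_j}]$. These two probabilities sum to at least
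$$\tfrac12\big(1-(1-p)^{\lfloor H/2\rfloor}\big)\ge pH/12.$$
Such a change costs at least $H/4$ in expected reward. So the two suboptimality gaps sum to at least $pH^2/48>2\epsilon H$, and no policy is $\epsilon$-optimal in both models.

Given the actions, every four-step outcome has probability at least $4^{-8}$, and its probabilities in the two models differ by $O(p)$. Each episode therefore gives a four-step algorithm KL divergence $O(p^2)$. For $N=\lceil c/p^2\rceil$ with a small constant $c$, the laws of its first $N$ policies in the two models are within $0.1$ in total variation.

Every sequence of $N$ policies contains at least $N/2$ failures for one of the two models. Hence, in one of the models, the algorithm has at least $N/2$ failures with probability at least $0.45>1/4$. ∎
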